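# Sharp estimates for the eigenvalues discarded by the projected companion matrix

Claude

*Autonomous unpublished manuscript*

Let $z_1,\ldots,z_M$ be distinct nodes in the closed unit disk, and let $q$ be the monic polynomial of degree $P>M$ with smallest coefficient norm that vanishes at these nodes. For exact data, the ESPRIT algorithm is described by the projection of the companion matrix of $q$ onto the signal space. This projection discards the other $P-M$ roots $\zeta_k$ of $q$. We ask how close to the unit circle these roots can be, if only the number of nodes is known. We prove that
$$\sum_k \frac{|\zeta_k|^{2P}}{1-|\zeta_k|^{2P}}\le \frac M2\,,$$
and that the least possible distance of a root $\zeta_k$ from the unit circle is asymptotic to $\frac{\pi^2}{2P^2}\cot\frac{\pi M}{4P}$ as $M\to\infty$, uniformly in $P>M$. For a node on the unit circle, the projection lowers the eigenvalue condition number by a factor of at most $\mathcal O(M)$. This order is attained for every odd $M$ and every $P\ge 2M$. No separation of the nodes is assumed.

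*Key words and phrases:* ESPRIT algorithm, projected companion matrix, minimum norm polynomial, extraneous roots, orthogonal polynomials on the unit circle, stability margin.

AMS *Subject Classifications*: 65F15, 65F35, 42C05, 30C15, 94A12.

## 1 Introduction

The samples $h(k)=c_1z_1^k+\ldots+c_Mz_M^k$ of an exponential sum with distinct nodes $|z_j|\le1$ satisfy many linear recurrences of a given order $P>M$. The one with the smallest coefficient vector belongs to the *minimum norm polynomial*
$$q(z)=z^P+\sum_{k=0}^{P-1}q_kz^k=\prod_{j=1}^M(z-z_j)\,\prod_{k=1}^{n}(z-\zeta_k)\,,\qquad n:=P-M\,. \tag{1.1}$$
The numbers $\zeta_k$ are its *extraneous roots*, ordered so that $|\zeta_1|\ge\ldots\ge|\zeta_n|$.

Building on work of Bazán [2], Potts and Tasche [11] analyze ESPRIT by means of the *projected companion matrix* $\boldsymbol P\boldsymbol C$. Here $\boldsymbol C$ is the companion matrix of $q$, and $\boldsymbol P$ is the orthogonal projection onto the *signal space* spanned by the vectors $(\bar z_j^k)_{k=0}^{P-1}$. For $N$ samples and window length $L$, one has $P=N-L$. The projection keeps the eigenvalues $z_j$ and replaces all $\zeta_k$ by zero. This suggests the following question:

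*How close to the unit circle can the discarded eigenvalues be, and how much conditioning is gained by discarding them?*

The answer concerns the methods that use $q$ without a projection, such as the method of Kumaresan and Tufts [8] and recurrent forecasting in singular spectrum analysis (see [14]). For undamped signals, $1-|\zeta_1|$ is the margin by which the nodes can be told from the extraneous roots. It also gives the decay rate of the parasitic solutions of the recurrence. We therefore study the *gap*
$$\gamma(M,P):=\inf\,(1-|\zeta_1|)\,,$$
where the infimum is taken over all choices of $M$ nodes.

Kumaresan [7] showed that $|\zeta_1|<1$. For fixed nodes and $P\to\infty$, the distribution of the extraneous roots is described by Pakula [10] and, with the help of the asymptotics in [9], by Usevich [14]. These results are not uniform in the nodes. The outermost zeros of orthogonal polynomials for general measures on the circle are the subject of [15]. The best uniform estimate known to us comes from the numerical range argument of Delsarte, Genin, and Kamp [3]. In our setting it reads
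$$|\zeta_1|\le\cos\frac{\pi}{P+1}\,. \tag{1.2}$$
It gives a gap of order $P^{-2}$ and makes no use of $M$.

We show that the true order is $(MP)^{-1}$, and we find the asymptotic constant. For all nodes and all $P>M$, we prove
$$\sum_{k=1}^n\frac{|\zeta_k|^{2P}}{1-|\zeta_k|^{2P}}\le\frac M2\,. \tag{1.3}$$
Our main result is
$$\gamma(M,P)=\big(1+o(1)\big)\,\frac{\pi^2}{2P^2}\,\cot\frac{\pi M}{4P}\qquad(M\to\infty)\,, \tag{1.4}$$
uniformly in $P>M$. For $1\ll M\ll P$, the gap is thus asymptotic to $2\pi/(MP)$. All results refer to the polynomial $q$ of the exact nodes.

Section 2 collects elementary facts. Section 3 proves (1.3). The lower estimate in (1.4) is shown in Section 4, and matching nodes are constructed in Section 5. Section 6 compares the eigenvalue condition numbers of $\boldsymbol C$ and $\boldsymbol P\boldsymbol C$. Section 7 contains examples.

We write $\mathbb T$ for the unit circle. An integral without limits is the mean value over $\mathbb T$, and $\langle f,g\rangle:=\int f\bar g$. A vector of $\mathbb C^P$ is identified with the polynomial $f=\sum_{k<P} f_kz^k$, so that $\|f\|$ is its 2-norm. The norm $\|q\|$ includes the leading coefficient $q_P=1$. By $C$ and $c$ we denote positive absolute constants that may change from line to line. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between positive bounds.

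## 2 The extraneous roots

Let $u(z):=\prod_j(z-z_j)$. It is convenient to admit every monic polynomial $u$ of degree $M$, and to define $q=u\,\Phi$ as its monic multiple of degree $P$ with least norm. Then $q$ is characterized by
$$q\perp\mathcal N:=\{u\,p\,;\ \deg p<n\}\,. \tag{2.1}$$
For distinct nodes, $\mathcal N$ is the orthogonal complement of the signal space. By (2.1), $\Phi$ is the $n$th monic orthogonal polynomial for the weight $|u|^2$ on $\mathbb T$ (cf. [10, 14]). The companion matrix acts by $\boldsymbol Cf=zf-f_{P-1}\,q$. The next lemma is standard.

**Lemma 2.1** *The space $\mathcal N$ is invariant under $\boldsymbol C$, and the restriction $\boldsymbol A:=\boldsymbol C|_{\mathcal N}$ has the characteristic polynomial $\Phi$. For $f\in\mathcal N$ we have*
$$\|f\|^2=\|\boldsymbol Af\|^2+|f_{P-1}|^2\,\|q\|^2\,. \tag{2.2}$$
*Each extraneous root $\zeta$ satisfies*
$$1-|\zeta|^2=\frac{\|q\|^2}{\|q/(z-\zeta)\|^2}>0\,. \tag{2.3}$$

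*Proof.* The matrix $\boldsymbol C$ maps $up$ to $u\cdot(zp \bmod\Phi)$, which gives the first statement. By (2.1), the sum $zf=\boldsymbol Af+f_{P-1}q$ is orthogonal. This is (2.2). For the eigenvector $f=q/(z-\zeta)$ we get (2.3). ■

For the same eigenvector, $\zeta\,\|f\|^2=\langle zf,f\rangle$. Thus $\zeta$ lies in the numerical range of the $P\times P$ shift matrix, which is the argument behind (1.2).

**Remark 2.2** (i) The polynomial $\Phi$ depends continuously on $u$, and a rotation of the nodes rotates its roots. Replacing a node $z_j$ by $1/\bar z_j$ changes $|u|$ on $\mathbb T$ only by a constant factor and leaves $\Phi$ unchanged. Hence $\gamma(M,P)$ is also the infimum over all monic $u$ of degree $M$.

(ii) If $n\ge2$, then passing from $u$ to $(z-\zeta_n)\,u$ does not change $q$. Therefore $\gamma(M+1,P)\le\gamma(M,P)$.

(iii) By the Fejér–Riesz theorem, our root estimates apply to the orthogonal polynomials of every nonnegative trigonometric polynomial weight of degree at most $M$. In statistical terms, they bound the poles of the population Yule–Walker model of order $n$ for any moving average process of order $M$. □

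## 3 An inequality for all extraneous roots

The following lemma says that the center of mass of the numbers $|q_k|^2$ lies within $M/2$ of the leading index, however large $P$ is.

**Lemma 3.1** *If $|z_j|\le1$ for all $j$, then*
$$\sum_{k=0}^{P-1}(P-k)\,|q_k|^2\le\|q\|^2\sum_{j=1}^M\frac{|z_j|}{1+|z_j|}\le\frac M2\,\|q\|^2\,. \tag{3.1}$$
*Equality holds throughout if all nodes lie on $\mathbb T$.*

*Proof.* We have $zq'-nq=zu'\,\Phi+u\,(z\Phi'-n\Phi)$, and the last term belongs to $\mathcal N$. Taking the inner product with $q$, we find
$$\sum_{k=0}^P(k-n)\,|q_k|^2=\sum_{j=1}^M\int|q|^2\,\mathrm{Re}\,\frac{z}{z-z_j}\ge\|q\|^2\sum_{j=1}^M\frac1{1+|z_j|}\,.$$
For $|z_j|=1$, the real part equals $1/2$ on $\mathbb T\setminus\{z_j\}$. Subtracting both sides from $M\|q\|^2$ gives (3.1). ■

**Theorem 3.2** *For all nodes and all $P>M\ge1$, inequality* (1.3) *holds. In particular,*
$$|\zeta_k|^{2P}\le\frac{M}{M+2k}\qquad(k=1,\ldots,n)\,. \tag{3.2}$$

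*Proof.* By Remark 2.2 we may assume that $|z_j|\le1$.

1) For $f\in\mathcal N$, let $b_l$ be the coefficient of $z^{P-1}$ in $\boldsymbol A^lf$, and put $b(z):=\sum_{l=0}^{P-1}b_l\,z^{P-1-l}$. Applying $zf=\boldsymbol Af+f_{P-1}q$ and (2.2) repeatedly, we obtain
$$z^Pf=\boldsymbol A^Pf+q\,b\,,\qquad\|f\|^2=\|\boldsymbol A^Pf\|^2+\|q\|^2\,\|b\|^2\,. \tag{3.3}$$
Hence the linear map $\boldsymbol Bf:=\|q\|\,b$ satisfies $\boldsymbol B^*\boldsymbol B=\boldsymbol I-(\boldsymbol A^P)^*\boldsymbol A^P$. It is injective, because $b=0$ forces $\deg(z^Pf)<P$. Thus all singular values $s_1,\ldots,s_n$ of $\boldsymbol A^P$ are less than 1.

2) Let $\boldsymbol T$ be the lower triangular $P\times P$ Toeplitz matrix with first column $(q_k/\|q\|)_{k=0}^{P-1}$. The coefficients of $1,z,\ldots,z^{P-1}$ in (3.3) give $\boldsymbol A^P=-\boldsymbol T\boldsymbol B$. Let $v_1,\ldots,v_n$ be orthonormal right singular vectors of $\boldsymbol A^P$. By step 1, the vectors $(1-s_k^2)^{-1/2}\boldsymbol Bv_k$ are orthonormal too. Since $q_k$ occurs $P-k$ times in $\boldsymbol T$, Lemma 3.1 yields
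$$\sum_{k=1}^n\frac{s_k^2}{1-s_k^2}=\sum_{k=1}^n\frac{\|\boldsymbol T\boldsymbol Bv_k\|^2}{1-s_k^2}\le\|\boldsymbol T\|_{\mathrm F}^2\le\frac M2\,. \tag{3.4}$$

3) Weyl's inequality [5, Theorem 3.3.13] gives $\sum_k|\zeta_k^P|^{2m}\le\sum_ks_k^{2m}$ for each $m\in\mathbb N$. Summation over $m$ proves (1.3). Each of the first $k$ terms in (1.3) is at least as large as the $k$th one, which gives (3.2). ■

**Remark 3.3** Inequality (3.4) also excludes transient effects on $\mathcal N$. For all $f\in\mathcal N$ and $m\in\mathbb N$, it gives $\|\boldsymbol C^{mP}f\|^2\le\big(\frac{M}{M+2}\big)^m\|f\|^2$. □

## 4 The sharp lower estimate of the gap

Theorem 3.2 shows that $\gamma(M,P)\ge c/(MP)$. To obtain the best constant, we estimate
$$D:=\sum_{k=1}^n\frac{1-|\zeta_k|^2}{|1-\zeta_k|^2}\,. \tag{4.1}$$
We put $K:=2P+1$ and $\alpha:=\pi M/K\in(0,\pi/2)$.

Our tools are a para-orthogonal polynomial [6] in a variable $y$ with $y^2=z$, and the exponential representation of functions with positive real part [1]. We construct a polynomial $W$ of degree at most $K$ with positive real part in the disk and $K-2M$ zeros on $\mathbb T$. Its argument on $\mathbb T$ is a sawtooth function, and the at most $2M$ remaining zeros can bias this function only by a limited amount.

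**Lemma 4.1** *Assume that $u$ has no zeros on $\mathbb T$. Then there are polynomials $W$ and $g$ with $W(0)=1$, $W(1)=0$, $\deg g=K-1$, and*
$$\mathrm{Re}\,W(y)=|1-y|^2\,|g(y)|^2\quad(y\in\mathbb T)\,,\qquad\|g\|^2=D+\tfrac12\,. \tag{4.2}$$
*For every real $2\pi$-periodic Lipschitz function $G$, the argument $\xi(\theta):=\arg W(\mathrm e^{\mathrm i\theta})\in[-\frac\pi2,\frac\pi2]$ satisfies*
$$\Big|\int\xi\,G\Big|\le\frac\alpha2\,\max_\theta\big(|G(\theta)|+|G(\theta+\pi)|\big)+\frac{\pi^2}{K}\int|G'|\,. \tag{4.3}$$

*Proof.* 1) Let $\Phi^*(z):=z^n\,\overline{\Phi(1/\bar z)}$ and $\beta:=\Phi^*(1)/\Phi(1)\in\mathbb T$. We introduce
$$b(y):=\frac{\beta\,y\,\Phi(y^2)}{\Phi^*(y^2)}\,,\qquad p(y):=\Phi^*(y^2)-\beta\,y\,\Phi(y^2)=\Phi^*(y^2)\,\big(1-b(y)\big)\,.$$
The function $b$ is an odd Blaschke product of degree $2n+1$ with $b(1)=1$ and $b'(1)=1+2D$. So $p$ has $2n+1$ simple zeros on $\mathbb T$, one of them at 1.

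Consider the inner product $[f,\tilde f]:=\|q\|^{-2}\int f\,\overline{\tilde f}\,|u(y^2)|^2$, and let $\deg f\le2n+1$. By (2.1) and parity, $[f,y\Phi(y^2)]=f_{2n+1}$. Reversing the coefficients gives $[f,\Phi^*(y^2)]=f_0$. Therefore
$$[f,p]=f_0-\bar\beta\,f_{2n+1}\,,\qquad[p,p]=2\,. \tag{4.4}$$

2) Let $p_1:=p/(1-y)$. If $\deg f<2n$, then $[(1-y)f,p_1]=-[yf,p]=0$ by (4.4). Thus $[f,p_1]$ is a constant multiple of $f(1)$ for $\deg f\le2n$. From $[\Phi^*(y^2),p_1]=1$ we see that the constant is $1/\Phi^*(1)$. Hence
$$[p_1,p_1]=p_1(1)/\Phi^*(1)=b'(1)=1+2D\,.$$
We set $g:=u(y^2)\,p_1/(\sqrt2\,\|q\|)$. Then $\|g\|^2=D+\frac12$, and $t:=|1-y|^2|g|^2$ is a trigonometric polynomial of degree at most $K$ with mean 1. Integrating over $x\in\mathbb T$, we define
$$W(y):=\int\frac{x+y}{x-y}\,t(x)\qquad(|y|<1)\,. \tag{4.5}$$
This is a polynomial of degree at most $K$ with $W(0)=1$. Its real part is positive in the open disk and equals $t$ on $\mathbb T$.

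3) Let $p(\lambda)=0$. Since $t$ has a double zero at $\lambda$, formula (4.5) remains valid for $y=\lambda$. It gives $2W(\lambda)=[f,p]$ with $f(y):=(y+\lambda)\,p(y)/(y-\lambda)$. Here $f_0=-1$ and $f_{2n+1}=-\beta$, so that $W(\lambda)=0$ by (4.4). Consequently $W=p\,v$ with $\deg v\le2M$ and $v(0)=1$.

The polynomial $v$ has no zeros in the open disk. A zero of $v$ on $\mathbb T$ would be a zero of $t$, hence of $p$, and so a multiple zero of $W$. This is incompatible with $\mathrm{Re}\,W>0$ in the disk. Thus $v(y)=\prod_{j=1}^{2M}(1-\bar a_jy)$ with $|a_j|<1$.

4) Let $\psi(\theta):=\mathrm{Im}\log v(\mathrm e^{\mathrm i\theta})$, where $\log v(0)=0$. Then
$$\rho(\theta):=2M-2\psi'(\theta)=\sum_{j=1}^{2M}\frac{1-|a_j|^2}{|\mathrm e^{\mathrm i\theta}-a_j|^2}\ge0\,,\qquad\int\rho=2M\,.$$
Since $b$ is odd, we have
$$\frac{v(y)}{v(-y)}=W(y)\cdot\frac1{W(-y)}\cdot\frac{1+b(y)}{1-b(y)}\,.$$
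Each of the three factors has positive real part in the disk and equals 1 at the origin. Therefore $|\psi(\theta)-\psi(\theta+\pi)|\le3\pi/2$. We split $\rho$ into $\frac12(\rho(\theta)+\rho(\theta+\pi))$ and $-(\psi(\theta)-\psi(\theta+\pi))'$. Integration by parts in the second term gives
$$\int\rho\,|G|\le M\max_\theta\big(|G(\theta)|+|G(\theta+\pi)|\big)+\frac{3\pi}2\int|G'|\,. \tag{4.6}$$

5) Between the zeros of $p$ we have $\xi'=n+\frac12+\psi'=\frac12(K-\rho)$. At each zero, $\xi$ jumps by $\pi$, and hence from one endpoint of $[-\frac\pi2,\frac\pi2]$ to the other. So $\xi^2$ is continuous and piecewise smooth, and
$$K\,\xi=\rho\,\xi+(\xi^2)'\,.$$
Multiplying by $G$ and integrating by parts, we get
$$K\,\Big|\int\xi\,G\Big|\le\frac\pi2\int\rho\,|G|+\frac{\pi^2}4\int|G'|\,.$$
Together with (4.6), this is (4.3). ■

**Theorem 4.2** *For all nodes and all $P>M\ge1$,*
$$\Big(1+\frac C{\sqrt M}\Big)^{-1}\,\frac14\cot\frac{\pi M}{4P}\ \le\ D+\frac12\ \le\ \Big(1+\frac C{\sqrt M}\Big)\,\frac{4P^2}{\pi^2}\tan\frac{\pi M}{4P}\,. \tag{4.7}$$
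*Consequently,*
$$\gamma(M,P)\ge\Big(1+\frac C{\sqrt M}\Big)^{-1}\,\frac{\pi^2}{2P^2}\cot\frac{\pi M}{4P}\,. \tag{4.8}$$

*Proof.* By continuity we may assume that Lemma 4.1 applies. We choose
$$\ell:=\lceil K/\sqrt M\,\rceil\,,\qquad\varepsilon:=1/\ell\,,\qquad r:=\frac{1-\varepsilon}{1+\varepsilon}\,.$$

1) First we estimate $|W(r)|$. Since $\log W$ has bounded imaginary part and vanishes at 0,
$$\log|W(r)|=\int\xi\,\Gamma\,,\qquad\Gamma(\theta):=\frac{2r\sin\theta}{1-2r\cos\theta+r^2}\,.$$
From $|\Gamma(\theta)|\le|\cot\frac\theta2|$ we get $|\Gamma(\theta)|+|\Gamma(\theta+\pi)|\le2/|\sin\theta|$. Let
$$G(\theta):=\Gamma(\theta)\,\min\Big\{1,\frac{|\sin\theta|}{\sin\alpha}\Big\}\,.$$
Then $|G(\theta)|+|G(\theta+\pi)|\le2/\sin\alpha$. On each of six arcs, $G$ is a rational function of $\mathrm e^{\mathrm i\theta}$ of bounded degree. So it has boundedly many intervals of monotonicity, and $\int|G'|\le C/\sin\alpha$. As $\sin\alpha\ge2M/K$, estimate (4.3) gives
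$$\Big|\int\xi\,G\Big|\le\frac\alpha{\sin\alpha}+\frac CM\,. \tag{4.9}$$

For the remainder we use $|\xi|\le\pi/2$ and
$$\Gamma(\theta)+\Gamma(\pi-\theta)=(\log X)'(\theta)\,,\qquad X(\theta):=\frac{\varepsilon^2+\tan^2\frac\theta2}{1+\varepsilon^2\tan^2\frac\theta2}\,.$$
This leads to
$$\Big|\int\xi\,(\Gamma-G)\Big|\le\frac12\int_0^\alpha(\log X)'\,\Big(1-\frac{\sin\theta}{\sin\alpha}\Big)\,\mathrm d\theta=-\log\varepsilon+\frac1{2\sin\alpha}\int_0^\alpha\log X\,\cos\theta\,\mathrm d\theta\,.$$
Now $\log X\le2\log\tan\frac\theta2+\log(1+4\varepsilon^2/\theta^2)$, and
$$\int_0^\alpha\log\big(\tan\tfrac\theta2\big)\cos\theta\,\mathrm d\theta=\sin\alpha\,\log\tan\tfrac\alpha2-\alpha\,,\qquad\int_0^\infty\log\Big(1+\frac{4\varepsilon^2}{\theta^2}\Big)\mathrm d\theta=2\pi\varepsilon\,.$$
When we add (4.9), the terms $\alpha/\sin\alpha$ cancel. Since $\varepsilon/\sin\alpha\le1/(2\sqrt M)$, we arrive at
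$$\big|\log|W(r)|\big|\le\log\frac{\tan(\alpha/2)}{\varepsilon}+\frac C{\sqrt M}\,. \tag{4.10}$$

2) From $W(1)=0$ and (4.5) we obtain
$$|W(r)|=|W(r)-W(1)|\le2(1-r)\int|g(x)|^2\,\frac{|x-1|}{|x-r|}\le4\varepsilon\,\|g\|^2\,.$$
Together with (4.2), (4.10), and $\alpha/2\le\pi M/(4P)$, this proves the left inequality in (4.7).

3) For the right inequality, let $F:=g/(1-ry)=\sum_{k\ge0}F_ky^k$. Then
$$\varepsilon\,\mathrm{Re}\,W(r)=(1-r)^2\,\|(1-y)F\|^2\,,\qquad\|g\|^2=(1-r)^2\,\|F\|^2+r\,\|(1-y)F\|^2\,. \tag{4.11}$$
The coefficients of $F$ have the geometric tail $F_{K-1+j}=r^jF_{K-1}$ $(j\ge1)$. We replace it by the linear tail $\max\{0,1-j/\ell\}\,F_{K-1}$. Both tails contribute $|F_{K-1}|^2/\ell$ to $\|(1-y)F\|^2$. The norm $\|F\|$ does not decrease, because
$$\sum_{j\ge1}r^{2j}=\frac{(\ell-1)^2}{4\ell}\le\frac{(\ell-1)(2\ell-1)}{6\ell}=\sum_{j=1}^{\ell}\Big(1-\frac j\ell\Big)^2\,.$$
The modified function is a polynomial with $K+\ell-1$ coefficients. By the discrete Wirtinger inequality [4], a polynomial $f$ with $m-1$ coefficients satisfies $\|(1-y)f\|\ge2\sin\frac{\pi}{2m}\,\|f\|$. So the original $F$ satisfies this inequality with $m=K+\ell$. Using (4.11) and $\sin^{-2}x\le x^{-2}+1$ for $0<x\le\pi/2$, we conclude that
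$$\|g\|^2\le\Big(\frac1{4\sin^2\frac{\pi}{2(K+\ell)}}+\frac{\ell^2-1}4\Big)\,\varepsilon\,|W(r)|\le\frac{(K+3\ell)^2}{\pi^2}\,\varepsilon\,|W(r)|\,.$$
Since $K+3\ell\le2P\,(1+C/\sqrt M)$, the right inequality in (4.7) follows from (4.10).

4) Finally we rotate the nodes so that $\zeta_1\ge0$. Then $2/(1-\zeta_1)\le D+1$. The right side of (4.7) is at least $MP/\pi$, so the additional summand $\frac12$ can be absorbed into $C$. This gives (4.8). ■

## 5 Nodes with almost minimal gap

Now we show that (4.8) is asymptotically attained. We fill an arc around 1 with nodes of spacing $2\pi/P$, leave out two of them near 1, and insert a bounded number of further nodes.

Let $\epsilon\in\{-1,1\}$ and $\Omega:=\{\lambda;\ \lambda^P=\epsilon\}$. We put $a:=\mathrm e^{\pi\mathrm i/P}$ if $\epsilon=-1$, and $a:=\mathrm e^{2\pi\mathrm i/P}$ if $\epsilon=1$. The second case will be needed in Section 6. For $3\le J<P$, let $\Omega_0$ arise from $\Omega$ by deleting $J$ points closest to 1, and let $\Omega_1:=\Omega_0\cup\{a,\bar a\}$. We use
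$$s_z:=\mathrm i\,\frac{z+1}{z-1}\,,\qquad\eta:=\tan\frac{\pi J}{2P}\,,\qquad\sigma_z:=\eta\,s_z\,,\qquad f_T(\sigma):=\frac1{1-\sigma/T}\,.$$
For $z=\mathrm e^{\mathrm i\theta}$ one has $s_z=\cot\frac\theta2$. In particular, $\sigma_\lambda\in[-1,1]$ for $\lambda\in\Omega_0$. Further we define
$$(f,g)_\Omega:=\frac{\pi\eta}P\sum_{\lambda\in\Omega_1}(1+s_\lambda^2)\,f(\sigma_\lambda)\,\overline{g(\sigma_\lambda)}\,,\qquad\mathcal L_\Omega(f):=2\pi\mathrm i\,f(\mathrm i\eta)-\frac\pi P\sum_{\lambda\in\Omega_1}(s_\lambda+\mathrm i)\,f(\sigma_\lambda)\,.$$

**Lemma 5.1** *Let the nodes be the $J-2$ points of $\Omega\setminus\Omega_1$ and some points $x\in\mathbb T\setminus\Omega$ with $1<|\sigma_x|<\infty$, fewer than $P$ in total. Let $Y$ be the span of the corresponding functions $f_{\sigma_x}$. Let $g\in Y$ be such that $(f,g)_\Omega=\mathcal L_\Omega(f)$ for all $f\in Y$. Then*
$$\epsilon\,q(\lambda)=1+\eta\,(s_\lambda-\mathrm i)\,\overline{g(\sigma_\lambda)}\quad(\lambda\in\Omega_1)\,,\qquad\|q\|^2=1+\frac{J-2}P+\frac\eta\pi\,(g,g)_\Omega\,. \tag{5.1}$$
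*The rational function $Q(z):=q(z)/(z^P-\epsilon)$ satisfies*
$$2\pi\mathrm i\,f_T(\mathrm i\eta)\,Q(z)=\mathcal L_\Omega(f_T)-(f_T,g)_\Omega\qquad(T=\sigma_z)\,. \tag{5.2}$$

*Proof.* Let $q$ first be any monic polynomial of degree $P$, and put $w_\lambda:=\epsilon\,q(\lambda)$. Lagrange interpolation and the discrete Parseval equality for $q-z^P$ give
$$Q(z)=1+\frac1P\sum_{\lambda\in\Omega}\frac{w_\lambda\,\lambda}{z-\lambda}\,,\qquad\|q\|^2=1+\frac1P\sum_{\lambda\in\Omega}|w_\lambda-1|^2\,. \tag{5.3}$$
If $q$ vanishes on $\Omega\setminus\Omega_1$, we define values $g(\sigma_\lambda)$ by the first formula in (5.1). The second formula then follows from (5.3). So does (5.2), since
$$\frac\lambda{z-\lambda}=-\frac{(s_\lambda+\mathrm i)\,f_T(\sigma_\lambda)}{2\mathrm i\,f_T(\mathrm i\eta)}\qquad(T=\sigma_z)\,.$$
Thus $q$ vanishes at the remaining nodes exactly if $(f,g)_\Omega=\mathcal L_\Omega(f)$ for all $f\in Y$. The solution of least norm belongs to $Y$. ■

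Now let $J\to\infty$ and $J/P\to\tau\in[0,1)$, so that $\eta\to\eta_0:=\tan\frac{\pi\tau}2$. We record three facts. In (a) and (b), the functions $f$ and $g$ may depend on $J$ and $P$. They are assumed to be analytic and uniformly convergent on the disk $|\sigma|\le2+\eta_0$, and their limits are denoted by the same letters.

(a) The part of $(f,g)_\Omega$ belonging to $\Omega_0$ tends to $\int_{-1}^1f\bar g\,\mathrm d\sigma$. Indeed, $z\mapsto\sigma_z$ maps the arc of length $2\pi/P$ centered at $\lambda\in\Omega_0$ onto an interval of length $\frac{\pi\eta}P(1+s_\lambda^2)(1+\mathcal O(1/J))=\mathcal O(1/J)$. These intervals tile $[-1,1]$ up to $\mathcal O(1/J)$.

(b) Without the terms for $a$ and $\bar a$, the value $\mathcal L_\Omega(f)$ tends to
$$\mathcal L(f):=\pi\mathrm i\,(1+\tau)\,f(\mathrm i\eta_0)-\int_{-1}^1\frac{f(\sigma)-f(\mathrm i\eta_0)}{\sigma-\mathrm i\eta_0}\,\mathrm d\sigma\,. \tag{5.4}$$
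To see this, write $f(\sigma)=f(\mathrm i\eta)+(\sigma-\mathrm i\eta)\tilde f(\sigma)$ and apply (a) to $\tilde f$ and 1. For the constant term, note that $\Omega_0$ is closed under conjugation up to one point. Hence $\frac\pi P\sum_{\Omega_0}(s_\lambda+\mathrm i)\to\pi\mathrm i\,(1-\tau)$.

(c) We have $\sigma_a=-\sigma_{\bar a}\asymp J$. The points $a,\bar a$ contribute $\mathcal O(|f(\sigma_a)|+|f(-\sigma_a)|)$ to $\mathcal L_\Omega(f)$. In $(\cdot,\cdot)_\Omega$, each of them has weight $\sim2\sigma_a$ if $\epsilon=-1$, and weight $\sim\sigma_a$ if $\epsilon=1$.

For a finite-dimensional space $Y$ of such functions, let $\|\mathcal L\|_Y$ be the norm of $\mathcal L|_Y$ with respect to $L^2[-1,1]$. Put $E(Y):=1+\tau+\frac{\eta_0}\pi\|\mathcal L\|_Y^2$.

**Lemma 5.2** *Let $\tau\in[0,1)$ and $\delta\in(0,1)$. Then there are $R\in\mathbb N$ and distinct numbers $T_1,\ldots,T_R>3+\eta_0$ such that $Y_0:=\mathrm{span}\{f_{T_1},\ldots,f_{T_R}\}$ and $Y_1:=Y_0+\mathrm{span}\{1\}$ satisfy*
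$$\mu:=\frac{\|\mathcal L\|_{Y_1}^2-\|\mathcal L\|_{Y_0}^2}{\pi\,\big(\sqrt{E(Y_0)}+\sqrt{E(Y_1)}\,\big)^2}>\frac{1-\delta}{1+\sqrt{1+\eta_0^2}}\,. \tag{5.5}$$

*Proof.* The spaces $Y_0$ and $Y_1$ are spanned by the functions $\sigma^k/\prod_i(1-\sigma/T_i)$ with $k<R$ and $k\le R$, respectively. If all $T_i\to\infty$, these functions tend to the monomials. So it suffices to find $R$ such that (5.5) holds for the spaces of polynomials of degree $<R$ and $\le R$.

Let $\Lambda_k$ be the Legendre polynomials, and put
$$\Delta_k:=\big(k+\tfrac12\big)\,|\mathcal L(\Lambda_k)|^2\,,\qquad E_R:=1+\tau+\frac{\eta_0}\pi\sum_{k<R}\Delta_k\,.$$
For the polynomial spaces, the left side of (5.5) is $\mu_R:=\Delta_R/\big(\pi(\sqrt{E_R}+\sqrt{E_{R+1}})^2\big)$.

If $\tau=0$, then $E_R=1$. For even $R$ the integral in (5.4) vanishes, and $|\Lambda_R(0)|=2^{-R}\binom R{R/2}$. Hence $\Delta_R=\pi^2(R+\frac12)\Lambda_R(0)^2\to2\pi$, and $\mu_R\to\frac12$ along the even integers.

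If $\tau>0$, then
$$\mathcal L(f)=2\pi\mathrm i\,f(\mathrm i\eta_0)-\int_{-1}^1\frac{f(\sigma)}{\sigma-\mathrm i\eta_0}\,\mathrm d\sigma\,.$$
For $f=\Lambda_k$ this integral is bounded in $k$. By the Laplace–Heine formula [13, Theorem 8.2.1], $|\Lambda_k(\mathrm i\eta_0)|^{1/k}\to\varrho:=\eta_0+\sqrt{1+\eta_0^2}>1$. Thus $E_R^{1/R}\to\varrho^2$, and so $\limsup E_{R+1}/E_R\ge\varrho^2$. It follows that
$$\limsup_{R\to\infty}\eta_0\,\mu_R=\limsup_{R\to\infty}\frac{\sqrt{E_{R+1}}-\sqrt{E_R}}{\sqrt{E_{R+1}}+\sqrt{E_R}}\ge\frac{\varrho-1}{\varrho+1}=\frac{\eta_0}{1+\sqrt{1+\eta_0^2}}\,.\qquad■$$

**Theorem 5.3** *As $M\to\infty$, we have*
$$\gamma(M,P)\sim\frac{\pi^2}{2P^2}\,\cot\frac{\pi M}{4P}$$
*uniformly in $P>M$. Uniformly in $P\ge2M$, the same formula holds if the infimum is restricted to distinct nodes on $\mathbb T$.*

*Proof.* In view of (4.8), only the upper estimate is needed. By passing to subsequences, it is enough to treat sequences with $M\to\infty$ and $M/P\to\tau\in[0,1]$. In steps 1–4 we assume that $\tau<1$ and use only nodes on $\mathbb T$.

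1) We fix $\delta\in(0,1)$ and take $R$, $T_i$, $Y_0$, $Y_1$, $\mu$ from Lemma 5.2. Let $e\ne0$ be the component of the constant function 1 orthogonal to $Y_0$ in $L^2[-1,1]$. Put
$$\nu:=\int_{-1}^1|e|^2\,\mathrm d\sigma\,,\qquad\Delta:=\frac{|\mathcal L(e)|^2}\nu=\|\mathcal L\|_{Y_1}^2-\|\mathcal L\|_{Y_0}^2>0\,,\qquad d:=\sqrt{\frac{E(Y_1)}{E(Y_0)}}\,.$$
We apply Lemma 5.1 with $\epsilon=-1$ and $J=M-R+1$. The $R+1$ additional nodes are given by $\sigma_x=T_0,T_1,\ldots,T_R$, where
$$T_0:=\tfrac12\sqrt{d\,\nu\,\sigma_a}\asymp\sqrt M\,.$$
If necessary, we change these numbers by $o(1)$ so that the nodes avoid $\Omega$. For large $M$, this gives $M$ distinct nodes on $\mathbb T$.

2) On bounded sets, $f_{T_0}\to1$. Moreover, $f_{T_0}(\pm\sigma_a)\sim\mp T_0/\sigma_a$, while $f_{T_i}(\pm\sigma_a)=\mathcal O(1/M)$ for $i\ge1$. By (a) and (c), the Gram matrix of $f_{T_0},\ldots,f_{T_R}$ tends to the $L^2$ Gram matrix of $1,f_{T_1},\ldots,f_{T_R}$, with $d\nu$ added to its first diagonal entry. By (b) and (c), the values of $\mathcal L_\Omega$ on this basis tend to the corresponding values of $\mathcal L$.

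Hence the coefficients of $g=\sum_{i=0}^Rg_if_{T_i}$ converge. Orthogonalizing against $Y_0$ in the limit system, we find
$$\bar g_0\to\frac{\mathcal L(e)}{(1+d)\,\nu}\ne0\,,\qquad(g,g)_\Omega\to\|\mathcal L\|_{Y_0}^2+\frac\Delta{1+d}\,.$$
Now (5.1) gives
$$q(a)\sim q(\bar a)\sim\bar g_0\,T_0\,,\qquad\|q\|^2\to\frac{d\,E(Y_0)+E(Y_1)}{1+d}=d\,E(Y_0)\,. \tag{5.6}$$
Since $\sigma_a\sim2P\eta/\pi$, it follows that
$$\frac{|q(a)|^2+|q(\bar a)|^2}{P\,\|q\|^2}\sim\frac\eta\pi\,\frac{\Delta}{(1+d)^2\,E(Y_0)}=\eta\,\mu\,. \tag{5.7}$$

3) Let $z=\mathrm e^{\pi\mathrm i\omega/P}$ with complex $|\omega|\le\frac12$. Then $f_{\sigma_z}\to1$ on bounded sets, uniformly in $\omega$. By (5.2), (a), and (b), the part of $Q(z)$ in (5.3) without the terms for $a$ and $\bar a$ stays bounded. As $|q(a)|\to\infty$ by (5.6), we obtain
$$-\frac{\pi\mathrm i\,Q(z)}{q(a)}\to\frac1{\omega-1}+\frac1{\omega+1}$$
uniformly for $|\omega|\le\frac12$. By Hurwitz's theorem, $q$ has a root $\zeta$ with $P\,|\zeta-1|\to0$. All nodes have distance at least $1/P$ from 1, because $T_i=o(\sigma_a)$ for every $i$. So $\zeta$ is extraneous.

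4) We apply the discrete Parseval equality to $q/(z-\zeta)$ and keep only the terms for $a$ and $\bar a$. By (2.3) and (5.7),
$$\frac1{1-|\zeta|^2}\ge\big(1+o(1)\big)\,\frac{P^2}{\pi^2}\,\eta\,\mu\ge\big(1-\delta+o(1)\big)\,\frac{P^2}{\pi^2}\tan\frac{\pi M}{4P}\,.$$
Here we used (5.5) and $\eta/(1+\sqrt{1+\eta^2})=\tan\frac{\pi J}{4P}$. Since $1-|\zeta|^2\sim2(1-|\zeta|)$ and $\delta$ is arbitrary, the claim follows for $\tau<1$.

5) If $\tau=1$, then Remark 2.2 (ii) gives $\gamma(M,P)\le\gamma(\lfloor\tau'P\rfloor,P)$ for each fixed $\tau'\in(0,1)$ and large $M$. We apply the case already proved and let $\tau'\to1$. ■

## 6 What the projection gains

Let $z_j$ be a simple eigenvalue of a matrix, with right and left eigenvectors $f$ and $v$. Its *condition number* is $\kappa_j:=\|f\|\,\|v\|/|\langle f,v\rangle|$. The number $\kappa_j(\boldsymbol P\boldsymbol C)$ governs the error estimates for ESPRIT in [11, Theorems 5.1 and 5.2]. It is unbounded as nodes approach each other. For undamped nodes, however, the ratio $\kappa_j(\boldsymbol C)/\kappa_j(\boldsymbol P\boldsymbol C)$ is bounded independently of the separation and of $P$.

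**Theorem 6.1** *Let $P>M$, let the nodes be distinct points of the closed unit disk, and let $|z_j|=1$. Then*
$$\kappa_j(\boldsymbol P\boldsymbol C)\le\kappa_j(\boldsymbol C)\le C\,M\,\kappa_j(\boldsymbol P\boldsymbol C)\,. \tag{6.1}$$
*For every odd $M$ and every $P\ge2M$, there are distinct nodes on $\mathbb T$ with $\kappa_1(\boldsymbol C)\ge c\,M\,\kappa_1(\boldsymbol P\boldsymbol C)$.*

*Proof.* 1) We may assume that $z_j=1$. This eigenvalue is simple for both matrices by (2.3). The vector $f:=q/(z-1)$ is a right eigenvector of $\boldsymbol C$. Since $\boldsymbol P\boldsymbol C\boldsymbol P=\boldsymbol P\boldsymbol C$ by Lemma 2.1, $\boldsymbol Pf$ is a right eigenvector of $\boldsymbol P\boldsymbol C$. Both matrices have the left eigenvector $(1,\ldots,1)^{\mathrm T}$, which lies in the signal space. Therefore
$$\frac{\kappa_j(\boldsymbol C)}{\kappa_j(\boldsymbol P\boldsymbol C)}=\frac{\|f\|}{\|\boldsymbol Pf\|}\ge1\,.$$
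From $f_k=-(q_0+\ldots+q_k)$, the Cauchy–Schwarz inequality, and Lemma 3.1, we get
$$\|f\|^2\le\frac M2\,\|q\|^2\sum_{k=0}^{P-1}\sum_{l=0}^k\frac1{P-l}=\frac{MP}2\,\|q\|^2\,. \tag{6.2}$$

2) Let $\tilde q$, $\tilde{\mathcal N}$, and $\tilde D$ belong to the other $M-1$ nodes and the same $P$. Then $f\in\tilde{\mathcal N}$, and $q-\tilde q$ spans the orthogonal complement of $\mathcal N$ in $\tilde{\mathcal N}$. Since $\tilde q\perp\tilde{\mathcal N}$, we obtain
$$\|\boldsymbol Pf\|=\frac{|\langle f,q\rangle|}{\|q-\tilde q\|}\,,\qquad\mathrm{Re}\,\langle f,q\rangle=\int|q|^2\,\mathrm{Re}\,\frac1{z-1}=-\frac12\,\|q\|^2\,. \tag{6.3}$$

The polynomial $q-\tilde q$ is a multiple of the reproducing kernel of $\tilde{\mathcal N}$ at 1, and its value at 1 is $-\tilde q(1)$. The Christoffel–Darboux formula [12, Theorem 2.2.7] states that orthonormal polynomials on $\mathbb T$ satisfy
$$\sum_{l<m}|\varphi_l(z)|^2=\frac{|\varphi_m^*(z)|^2-|\varphi_m(z)|^2}{1-|z|^2}\,.$$
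Letting $z\to1$, we see that the kernel has squared norm $\tilde D\,|\tilde q(1)|^2/\|\tilde q\|^2$. Together with $\|q\|^2=\|\tilde q\|^2+\|q-\tilde q\|^2$, this gives
$$\|q-\tilde q\|^2=\frac{\|\tilde q\|^2}{\tilde D}=\frac{\|q\|^2}{1+\tilde D}\,.$$
By (6.2) and (6.3), we conclude that $\|f\|^2/\|\boldsymbol Pf\|^2\le2MP/(1+\tilde D)$. For $M\ge2$, the left inequality in (4.7) shows that $1+\tilde D\ge cP/M$. For $M=1$ we have $\tilde D=P$. This proves (6.1).

3) For the last statement, it suffices to bound $\|f\|/(M\|\boldsymbol Pf\|)$ from below along each sequence with odd $M\to\infty$ and $M/P\to\tau\le\frac12$. We apply Lemma 5.1 with $\epsilon=1$, $J=M$, and two additional nodes $x,\bar x\notin\Omega$, where $\sigma_x=T\sim\sigma_a^{1/4}$. Then $z_1=1$ is a node, and $q$ has real coefficients.

The space $Y$ has the orthogonal basis $\phi_0(\sigma):=(1-\sigma^2/T^2)^{-1}$ and $\phi_1(\sigma):=\sigma\,\phi_0(\sigma)$. Here $\phi_0(\pm\sigma_a)=\mathcal O(\sigma_a^{-3/2})$ and $\phi_1(\pm\sigma_a)\sim\mp\sigma_a^{-1/2}$. By (a)–(c), the squared norms of $\phi_0$ and $\phi_1$ tend to $2$ and $8/3$. Further, $\mathcal L_\Omega(\phi_0)$ is bounded and
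$$\mathcal L_\Omega(\phi_1)\to-2-\pi(1+\tau)\,\eta_0\ne0\,.$$
Thus (5.1) gives $\|q\|\asymp1$, $q(a)\sim q(\bar a)$, and $|q(a)|\asymp\sqrt M$. In particular,
$$\|f\|^2\ge\frac{|q(a)|^2}{P\,|a-1|^2}\asymp MP\,.$$

4) The polynomial
$$\chi(z):=\frac{(z^P-1)(z-x)(z-\bar x)}{(z-1)(z-a)(z-\bar a)}$$
belongs to $\tilde{\mathcal N}$ and vanishes on $\Omega\setminus\{1,a,\bar a\}$. Since $P\,|x-1|\to\infty$, we have $\chi(a)\sim\chi(\bar a)\sim-\chi(1)/2$. The discrete Parseval equality yields
$$\|q-\tilde q\|\ge\frac{|\langle\chi,q\rangle|}{\|\chi\|}=\frac{|\langle\chi,q-z^P\rangle|}{\|\chi\|}\asymp\sqrt{\frac MP}\,.$$
As $\langle f,q\rangle$ is real, (6.3) gives $\|f\|/\|\boldsymbol Pf\|=2\,\|f\|\,\|q-\tilde q\|/\|q\|^2$. By step 3, this is at least a positive multiple of $M$. ■

## 7 Examples

We close with examples that can be evaluated by hand. They also show in which sense (3.2) has the right dependence on $k$. We do not claim that the constant $\frac12$ in (1.3) is optimal.

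**Example 7.1** Let $P=M+1$ and
$$u(z)=\frac{z^{P+1}+1}{z^2-2z\cos\frac\pi{P+1}+1}\,.$$
The coefficients of $u$ are proportional to $\sin\frac{(k+1)\pi}{P+1}$. The only extraneous root is $\langle zu,u\rangle/\|u\|^2=\cos\frac\pi{P+1}$, so (1.2) is attained. By Theorem 5.3, the bound (1.2) is asymptotically sharp for $M\to\infty$ only if $M/P\to1$. In general it underestimates the gap by the asymptotic factor $\cot\frac{\pi M}{4P}$. □

**Example 7.2** Let $k$ divide both $M$ and $P$. If $u(z)=\hat u(z^k)$, then (2.1) shows that $q(z)=\hat q(z^k)$, where $\hat q$ is the minimum norm polynomial of degree $P/k$ for $\hat u$. Choosing $\hat u$ of degree $M/k$ by Theorem 5.3, we obtain nodes with
$$|\zeta_k|^{2P}\ge1-C\,k/M\,.$$
On the other hand, (3.2) gives $1-|\zeta_k|^{2P}\ge2k/(3M)$ for all nodes. So for these $k$, the least possible value of $1-|\zeta_k|^{2P}$ has exactly the order $k/M$. □

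**Example 7.3** For the equispaced nodes of [11, Example 6.1] we have $u(z)=z^M-1$. If $P=mM$ with $m\ge2$, then
$$q(z)=z^P-\frac1m\sum_{l=0}^{m-1}z^{lM}\,.$$
Each extraneous root satisfies $\zeta^P\big(1+m(1-\zeta^M)\big)=1$, and hence $|\zeta|^P\ge1/(1+2m)$. Together with (3.2), we get
$$\frac{\log m}{2P}\le-\log|\zeta_k|\le\frac{\log(1+2m)}P\qquad(k\ge n/2)\,.$$
Thus (3.2) also gives the right order for these roots, including the logarithm. □
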